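# Semi-supervised Matrix Completion with Distributional Side Information: Unlabeled Sample Complexity Sublinear in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider matrix completion when an $m\times n$ ground truth of rank $r$ lies in the singular subspaces of a rank-$d$ sampling distribution, and the learner sees $M$ *unlabeled* and $N$ *labeled* entries. Ledent, Soo and Hieu introduced this model and bounded the generalization gap of their algorithm by $\widetilde O\big(\sqrt{dr/N}+\sqrt{(m+n)r/M}\big)$, plus a cross term governed by the largest sampling probability. We show that every term involving $M$ can be deleted. The excess risk must depend on $M$. For a bounded ground truth, we show that the same algorithm achieves excess risk
$$\widetilde O\Big(\sqrt{dr/N}+\sqrt{(m+n)\,r^{1-1/(\kappa+1)}/M}\Big),$$
where $\kappa$ measures the conditioning of the sampling distribution. Thus the number of unlabeled samples needed per row is *sublinear* in the rank. A minimax lower bound shows that $1-\Theta(1/\kappa)$ is the correct exponent. We also give a variant of the algorithm which needs no incoherence and attains optimistic rates, and we prove that no algorithm can dispense with the assumption on the marginals.

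## 1 Introduction

*Matrix completion* is the task of predicting the entries of an unknown matrix $G\in\mathbb R^{m\times n}$ from a few noisy observations. Without further information, every row must be labeled several times. *Inductive Matrix Completion* (IMC) avoids this cost by assuming that $G=X\underline MY^\top$ for known $d$-dimensional features $X,Y$.

Ledent, Soo and Hieu (2025), henceforth LSH, proposed to learn these features from the sampling distribution $P$. In a recommender system, draws from $P$ are clicks or purchases, which are far more plentiful than ratings. Their algorithm, DAMC, takes a truncated SVD of the empirical distribution of the unlabeled entries and then runs IMC. Treating incoherence, conditioning and non-uniformity of the marginals as constants, their main theorem bounds the generalization gap by
$$\widetilde O\left(\sqrt{\frac{dr}{N}}+\sqrt{\frac{(m+n)r}{M}}+\sqrt{\frac{\Gamma(m+n)r}{MN}}\right),\qquad \Gamma=mn\max_{i,j}P_{ij}.\tag{1}$$
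They conclude that about $r$ unlabeled samples per row suffice. They ask whether the assumptions on $\Gamma$ and on the marginals can be removed, and whether optimistic rates are possible. Our contributions are the following.

- We prove that the generalization gap of DAMC is $\widetilde O(\sqrt{dr/N})$, with no term in $M$ or $\Gamma$ (Theorem 1).
- We bound the excess risk of DAMC and, for bounded entries, replace the factor $r$ in the unlabeled term by $r^{1-1/(\kappa+1)}$ (Theorem 2).
- We add a convex penalty which removes the incoherence assumption. For smooth losses it gives a $1/M$ rate and an optimistic rate in $N$ (Theorem 3).
- We prove that the exponent $1-\Theta(1/\kappa)$ is optimal, and that the price of non-uniform marginals in Theorem 2 is unavoidable (Theorem 4).

## 2 Related Works

**Matrix completion with side information.** With known features, Ledent et al. (2021) obtain a sample complexity of $\widetilde O(dr)$, either under uniformity conditions or with a distribution-adjusted nuclear norm. Our proof of Theorem 1 ends with the same Rademacher calculation. Agarwal, Choi and Yuan (2026) allow observed features which explain only part of the matrix.

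Yang and Ma (2026) treat inexact features under uniform sampling, with a Frobenius error linear in the subspace error. In our setting a well-conditioned $P$ is far from uniform, and transferring a Frobenius bound costs a factor $\sqrt\Gamma\gtrsim\sqrt d$. To our knowledge, (1) is the best existing guarantee for features learned from $P$, and no lower bound was known.

**Perturbation theory.** We control the rows of the estimated features by the leave-one-out method (see Chen et al. 2021). Stojanovic, Jedra and Proutiere (2023) apply this method to multinomial counts. We include a short direct argument for the bound we need.

The improved exponent comes from Chebyshev approximation of $P^+$, a classical tool of numerical linear algebra. It has a counterpart in operator theory. For operators bounded on $\ell_1$ and $\ell_\infty$, invertibility on $\ell_2$ extends to nearby $\ell_p$ (Šneĭberg 1974), but need not extend to the endpoints (see Tessera 2010).

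**Optimistic rates.** We use the theorem of Srebro, Sridharan and Tewari (2010) on smooth losses, which Foygel and Srebro (2011) applied to max-norm matrix completion without features. The factorization of bounded low-rank matrices is from Linial et al. (2007). Our Lemma 5 borrows Gaussian rounding from robust mean estimation (Depersin and Lecué 2022). Oliveira, Rico and Thompson (2026) prove related bounds for truncated quadratic forms.

## 3 Main Results

### 3.1 Learning Setting and Assumptions

A labeled sample is an entry $\xi=(i,j)\sim P$ together with a label $\widetilde G$ whose law depends on $\xi$. We observe $N$ labeled samples and $M$ unlabeled entries, all independent. For a loss $\mathrm l(\xi,\widetilde G,z)\ge0$, the population and empirical risks of a matrix $Z$ are $\mathrm l(Z)$ and $\widehat{\mathrm l}(Z)$. The ground truth $G$ minimizes the conditional risk at every entry.

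We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm Fr}$ for the spectral, nuclear and Frobenius norms. The $i$th row of $Z$ is $Z_i$, its largest row norm is $\|Z\|_{2,\infty}$, and its largest absolute entry is $\|Z\|_\infty$. The letters $c,C$ denote positive absolute constants. All of the following assumptions are made by LSH.

**Assumption 1 (Loss).** The loss is at most $\mathcal B$ and is $\ell$-Lipschitz in $z$.

**Assumption 2 (Shared Subspaces).** The matrix $P$ has rank $d$ and SVD $U^*\Sigma^*V^{*\top}$. With $X^*=\sqrt{m/d}\,U^*$ and $Y^*=\sqrt{n/d}\,V^*$, we have $G=X^*\underline M^*Y^{*\top}$ where $\|\underline M^*\|_*\le d\sqrt r$.

The norm condition is equivalent to $\|G\|_*\le\sqrt{mnr}$. It holds whenever $\|G\|_\infty\le1$ and $\operatorname{rank}G\le r$.

**Assumption 3 (Incoherence).** $\|X^*\|_{2,\infty}\le\mu$ and $\|Y^*\|_{2,\infty}\le\mu$.

**Assumption 4 (Marginals).** The row and column sums of $P$ satisfy $p_i\le\kappa_1/m$ and $q_j\le\kappa_1/n$.

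**Assumption 5 (Conditioning).** The $d$th singular value $\Delta$ of $P$ satisfies $\|P\|/\Delta\le\kappa_*$.

Fix $\delta\in(0,1)$ and any positive $b\ge\|G\|_\infty$. Define
$$\kappa=\kappa_1\kappa_*,\qquad L=\log\frac{10(m+n)^2}{\delta},\qquad \varepsilon=\kappa_*\sqrt{\frac{\kappa_1(m+n)L}{M}},$$
$$\rho=\min\left\{r,\ \ b^{\frac{2}{\kappa+1}}\,r^{1-\frac1{\kappa+1}},\ \ b^2\Gamma\right\}.$$

### 3.2 Model

Let $\widehat P$ be the empirical distribution of the unlabeled entries, and let $\widehat P_d=U\widehat\Sigma V^\top$ be its rank-$d$ truncated SVD. Set $X=\sqrt{m/d}\,U$ and $Y=\sqrt{n/d}\,V$, with rows $x_i$ and $y_j$.

**Algorithm 1 (DAMC, due to LSH).** Return a minimizer $\widehat Z$ of $\widehat{\mathrm l}$ over
$$\mathcal Z=\{X\underline MY^\top:\ \|\underline M\|_*\le d\sqrt r\}.$$

For our variant, let $\tau=2\sqrt r$. For a positive semidefinite $K\in\mathbb R^{2d\times2d}$, define $Q_K^\pm\in\mathbb R^{m\times n}$ by
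$$(Q_K^\pm)_{ij}=\tfrac14\,(x_i,\pm y_j)\,K\,(x_i,\pm y_j)^\top .$$
Then $Q_K^+-Q_K^-=XK_{12}Y^\top$, where $K_{12}$ is the upper right block of $K$.

**Algorithm 2 (Truncated DAMC).** Let $\widehat K$ minimize
$$J(K)=\widehat{\mathrm l}(XK_{12}Y^\top)+\frac{\ell}{N}\sum_{o=1}^N\sum_{\pm}\big((Q_K^\pm)_{\xi_o}-\tau\big)_+$$
over $K\succeq0$ with $\operatorname{tr}K\le4d\sqrt r$, where $\xi_1,\dots,\xi_N$ are the labeled entries. Return the matrix $\widehat Z_{\rm tr}=\min(Q^+_{\widehat K},\tau)-\min(Q^-_{\widehat K},\tau)$, with minima taken entrywise.

When the loss is convex, this is a convex program in a $2d\times 2d$ matrix.

### 3.3 Main Results

Theorems 1–3 assume that $\varepsilon\le1/100$, that is,
$$M\ge10^4\,\kappa_1\kappa_*^2\,(m+n)L.\tag{2}$$
LSH impose a threshold of the same form, with a squared incoherence constant in place of $\kappa_1$.

**Theorem 1.** *Suppose Assumptions 1–5 and (2) hold. With probability at least $1-\delta$,*
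$$\sup_{Z\in\mathcal Z}\big|\mathrm l(Z)-\widehat{\mathrm l}(Z)\big|\le\mathcal E_N:=C\ell\mu\sqrt{\frac{\kappa_1dr\log(2d)}{N}}+C\ell\mu^2\frac{d\sqrt r\log(2d)}{N}+\mathcal B\sqrt{\frac{\log(4/\delta)}{2N}}.$$

This is the same class of predictors as in (1). A small gap does not by itself imply accurate prediction, since $\mathcal Z$ may approximate $G$ poorly. The next theorem controls the approximation error as well.

**Theorem 2.** *Under the same hypotheses, with probability at least $1-\delta$,*
$$\mathrm l(\widehat Z)-\mathrm l(G)\le2\mathcal E_N+C\ell\big(\varepsilon\sqrt\rho+\varepsilon^2\sqrt r\big).$$

**Corollary 1.** *Suppose Assumptions 1–5 hold with $r\ge1$ and $\|G\|_\infty\le1$. Treat $\ell,\mathcal B,\mu,\kappa_1$ as constants. For all $M$ and $N$, with probability at least $1-\delta$,*
$$\mathrm l(\widehat Z)-\mathrm l(G)\le\widetilde O\left(\sqrt{\frac{dr}{N}}+\kappa_*\sqrt{\frac{(m+n)\,r^{1-1/(\kappa+1)}}{M}}\right).$$

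The approximation bound of LSH (their Lemma 3) has $r$ where Theorem 2 has $\rho\le r$. For bounded entries and constant $\kappa$, we gain a power of $r$. If instead $\Gamma$ is constant, then $\rho=O(1)$. These two gains cover complementary regimes, because $d\Delta^2\le\|P\|_{\rm Fr}^2\le\Gamma/(mn)$ forces $\kappa_*^2\Gamma\ge d$.

The next result drops Assumption 3. It also relaxes boundedness of the loss, so that convex losses are allowed. We write $\mathbb E_N$ for the expectation over the labeled sample.

**Theorem 3.** *Suppose Assumptions 2, 4, 5 and (2) hold, that $\|G\|_\infty\le b=1$, and that $\operatorname{rank}G\le r$. Let the loss be nonnegative and $\ell$-Lipschitz, with $\mathrm l(\xi,\widetilde G,0)\le\mathcal B$. With probability at least $1-\delta$ over the unlabeled sample, the following hold.*

*(a) The output of Algorithm 2 satisfies*
$$\mathbb E_N\,\mathrm l(\widehat Z_{\rm tr})-\mathrm l(G)\le C\ell\left(\sqrt{dr/N}+\varepsilon\sqrt\rho+\kappa_1\varepsilon^2\sqrt r\right).$$

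*(b) Suppose also that the derivative of the loss in $z$ is $H$-Lipschitz. Let $\beta=\big(Hdr\log^3(eN)+\mathcal B+\ell\sqrt r\big)/N$. Then*
$$\mathbb E_N\,\mathrm l(\widehat Z_{\rm tr})-\mathrm l(G)\le C\left(\sqrt{\mathrm l(G)\,\beta}+\beta+\kappa_1\varepsilon^2\big(H\rho+\ell\sqrt r\big)\right).$$

The labeled term in (a) contains no logarithm and none of $\mu,\kappa_1,\kappa_*,\Gamma$. When $\mathrm l(G)=0$, part (b) gives the rate $\widetilde O\big(dr/N+(m+n)r^{1-1/(\kappa+1)}/M\big)$.

For the lower bounds, take $m=n$ and the loss $\min(|z-\widetilde G|,2)$. Consider all problems which satisfy Assumptions 2–5 with $\mu=3$ and have $\|G\|_\infty\le1$ and $\operatorname{rank}G\le r$. Let $\mathcal R$ be the smallest worst-case expected excess risk that any algorithm achieves on them.

**Theorem 4.** *Let $N\le n$.*

*(a) Let $r\ge2$ be a power of two, with $2r\mid d$ and $3d\mid n$. For $\kappa_1=2$ and any $\kappa_*\ge112$,*
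$$\mathcal R\ge c\min\left\{1,\ \sqrt{\frac{dr}{N}}+\Big(1+\frac{\kappa_*}{\log r}\Big)\sqrt{\frac{n\,r^{1-112/\kappa_*}}{M}}\right\}.$$

*(b) Let $\kappa_1\ge5$ be an integer, $d=\kappa_1^2+1$ and $2\kappa_1^2d\mid n$. For $r=1$ and $\kappa_*=10$,*
$$\mathcal R\ge c\min\big\{1,\sqrt{\kappa_1n/M}\big\}.$$

Part (a) matches Corollary 1 up to logarithmic factors and the constant multiplying $1/\kappa_*$ in the exponent. Part (b) shows that the factor $\sqrt{\kappa_1}$ in $\varepsilon$ is necessary, even under incoherence and good conditioning.

The instances behind the terms in $M$ have noiseless labels. By Jensen's inequality, the squares of these terms (capped at one) are therefore lower bounds for the Huber loss, up to a constant. The exponent in Theorem 3(b) is thus optimal in the same sense.

## 4 Conclusion

Once (2) holds, the unlabeled sample affects DAMC only through its approximation error. For bounded ratings, about $r^{1-\Theta(1/\kappa)}$ unlabeled samples per row suffice to make this error small, and this many are necessary when labels are scarce. The assumptions on $\Gamma$ and on incoherence can be removed, while the assumption on the marginals cannot. We have not determined the sharp constant in the exponent, and our lower bounds do not cover $N>n$.

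# Appendix

## A Table of Notations

| Notation | Meaning |
|---|---|
| $P^+$ | Moore–Penrose inverse of $P$ |
| $E$ | $\widehat P-P$ |
| $\eta$ | $\Vert E\Vert/\Delta$ |
| $\rho_0$ | $\min\{r,\ b^{2/(\kappa+1)}r^{\kappa/(\kappa+1)}\}$ |
| $\Vert Z\Vert_{1,P}$ | $\sum_{i,j}P_{ij}\vert Z_{ij}\vert$ |
| $\Vert Z\Vert_{2,P}$ | $(\sum_{i,j}P_{ij}Z_{ij}^2)^{1/2}$ |

Facts 1–6 are standard results, stated in Appendix E.

## B Bounding the Error from the Unlabeled Samples

Assumptions 2, 4, 5 and condition (2) are in force throughout this section. They are invariant under transposition.

### B.1 Splitting the Pseudo-inverse

**Lemma 1.** *We have $\|P\|\ge1/\sqrt{mn}$, and hence $\Delta\ge1/(\kappa_*\sqrt{mn})$. Every matrix $Z$ satisfies $\|Z\|_{1,P}\le\|P\|\,\|Z\|_*$.*

*Proof.* The first claim follows from $\mathbf 1^\top P\mathbf 1=1$. For unit vectors $u,v$ we have $\sum_{i,j}P_{ij}|u_i||v_j|\le\|P\|$. Summing over the SVD of $Z$ gives the last claim. ∎

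To first order, the approximation error will be $EP^+G+GP^+E$. Bounding it by Lemma 1 alone costs a factor $\sqrt r$. We reduce this cost by splitting off a part of $P^+G$ with small entries, to which scalar concentration applies.

**Lemma 2.** *There are deterministic matrices $W$ and $T$ such that*
$$P^+G=W+TG,\qquad\|W\|_\infty\le\frac{m\sqrt{\rho_0}}{\kappa_1},\qquad\|T\|\le\frac{15}{\Delta}\sqrt{\frac{\rho_0}{r}}.$$

*Proof.* If $b>\sqrt r$, then $\rho_0=r$ and we take $W=0$, $T=P^+$. Suppose from now on that $b\le\sqrt r$.

Let $a=\kappa^{-2}$. For each integer $t\ge0$ we construct a polynomial $f$ such that:

- $f(0)=1$;
- $|f|\le2e^{-2t/\kappa}$ on $[a,1]$;
- the absolute values of the coefficients of $f$ sum to at most $e^{2t}$.

If $\kappa=1$, take $f(x)=(1-x)^t$. Otherwise let $\mathrm{Ch}_t$ be the Chebyshev polynomial of degree $t$ and take
$$f(x)=\mathrm{Ch}_t\Big(\frac{1+a-2x}{1-a}\Big)\Big/\mathrm{Ch}_t\Big(\frac{1+a}{1-a}\Big).$$
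We have $\frac{1+a}{1-a}=\cosh u$ with $u=\log\frac{\kappa+1}{\kappa-1}\ge2/\kappa$. Hence $|f|\le1/\cosh(tu)\le2e^{-2t/\kappa}$ on $[a,1]$.

All roots of $f$ are positive, so the absolute values of its coefficients sum to $f(-1)$. Define $u'\ge u$ by $\cosh u'=\frac{3+a}{1-a}$. Then $e^{u'}\le2\cosh u'\le6\cosh u\le6e^u$, and so
$$f(-1)=\frac{\cosh(tu')}{\cosh(tu)}\le e^{t(u'-u)}\le6^t\le e^{2t}.$$

Now let $s^2=\kappa_1^2/(mn)$ and $S=PP^\top/s^2$. The matrix $S$ has nonnegative entries, and its $i$th row sum is $s^{-2}\sum_jP_{ij}q_j\le1$. Multiplication by $S$ on the left therefore does not increase $\|\cdot\|_\infty$. Together with Lemma 1, the row sum bound also places the nonzero eigenvalues of $S$ in $[a,1]$.

Write $f(x)=1-x\psi(x)$ and set
$$W=s^{-2}P^\top\psi(S)G,\qquad T=P^+f(S).$$
Since $P^+PP^\top=P^\top$, we have $P^+G=W+TG$. The rows of $P^\top$ sum to at most $\kappa_1/n$, so
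$$\|W\|_\infty\le(m/\kappa_1)\,b\,e^{2t},\qquad\|T\|\le2e^{-2t/\kappa}/\Delta.$$
Choose $t=\big\lfloor\frac{\kappa}{2(\kappa+1)}\log(\sqrt r/b)\big\rfloor$. Then $be^{2t}\le\sqrt{\rho_0}$ and $e^{-2t/\kappa}\le e^2\sqrt{\rho_0/r}$. Finally, $2e^2<15$. ∎

### B.2 Concentration of the Empirical Distribution

**Lemma 3.** *Fix a row $i$. Let $\Phi$ be a matrix with $n$ rows which depends only on the rows of $\widehat P$ other than $i$. With probability at least $1-3e^{-L}$,*
$$\|E_i\Phi\|\le\alpha\|\Phi\|_{2,\infty},\qquad\alpha:=8\sqrt{\frac{\kappa_1L}{mM}}.$$

*Proof.* If $p_i=0$ then $E_i=0$, so assume $p_i>0$. By homogeneity, assume $\|\Phi\|_{2,\infty}\le1$.

Let $M_i$ count the unlabeled samples in row $i$, and let $\bar M=\kappa_1M/m\ge\max(Mp_i,L)$. By Bernstein's inequality, with probability at least $1-2e^{-L}$ we have $|M_i-Mp_i|\le3\sqrt{\bar ML}$. In that case $M_i\le4\bar M$.

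Let $\phi=P_i\Phi/p_i$, which has norm at most one. Denoting the unlabeled samples by $(i_o,j_o)$,
$$ME_i\Phi=\sum_{o:\,i_o=i}(\Phi_{j_o}-\phi)+(M_i-Mp_i)\phi.$$
Condition on which samples fall in row $i$ and on all the other samples. This fixes $\Phi$, and the summands are independent and centered. The norm of their sum has mean at most $\sqrt{M_i}$, and it changes by at most $2$ when one sample changes. By McDiarmid's inequality it is at most $\sqrt{M_i}(1+\sqrt{2L})$ with probability at least $1-e^{-L}$. Adding the two bounds gives $M\|E_i\Phi\|\le8\sqrt{\bar ML}$. ∎

Let $\widehat P^{(i)}$ be $\widehat P$ with its $i$th row replaced by $P_i$. Let $U^{(i)},V^{(i)}$ contain its top $d$ singular vectors.

**Lemma 4.** *There is an event $\mathcal A$ of probability at least $1-\delta/2$, depending only on the unlabeled sample, on which the following hold. First,*
$$\eta\le\eta\sqrt{mn}\,\|P\|\le2\varepsilon.\tag{3}$$
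*Second, for every $i$, the bound of Lemma 3 holds for $\Phi=I$, for $\Phi=V^{(i)}$, and for each column of $W$. Third, the corresponding bounds hold for the transposed problem.*

*Proof.* The matrix $E$ is an average of $M$ independent copies of $\zeta=e_ie_j^\top-P$. We have $\|\zeta\|\le2$, $\mathbb E\zeta\zeta^\top\preceq\operatorname{diag}(p)$ and $\mathbb E\zeta^\top\zeta\preceq\operatorname{diag}(q)$. By Fact 1, with probability at least $1-(m+n)e^{-L}$,
$$\|E\|\le\sqrt{\frac{2\kappa_1L}{M\min(m,n)}}+\frac{4L}{3M}.$$
Then $\eta\sqrt{mn}\|P\|\le\kappa_*\sqrt{mn}\|E\|\le\sqrt2\varepsilon+\frac23\varepsilon^2\le2\varepsilon$. Lemma 1 gives the first inequality in (3).

The other claims use Lemma 3 a total of $m(n+2)+n(m+2)$ times. The overall failure probability is at most $5(m+n)^2e^{-L}=\delta/2$. ∎

### B.3 Incoherence of the Estimated Subspaces

**Proposition 1.** *Under Assumption 3, on $\mathcal A$ we have $\|X\|_{2,\infty}\le4\mu$ and $\|Y\|_{2,\infty}\le4\mu$.*

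*Proof.* Let $u=\|U\|_{2,\infty}$ and $v=\|V\|_{2,\infty}$. Fix $i$, and abbreviate $\widehat P^{(i)},U^{(i)},V^{(i)}$ to $P',U',V'$. Put
$$\theta_U=\|(I-U'U'^\top)U\|,\qquad\theta=\|(I-V'V'^\top)V\|=\|VV^\top-V'V'^\top\|.$$

We have $\|P'-P\|\le\|E\|$. By Weyl's inequality, the matrix $(I-U'U'^\top)P'=P'(I-V'V'^\top)$ has norm at most $\|E\|$, and the smallest diagonal entry of $\widehat\Sigma$ satisfies $\widehat\sigma\ge\Delta-\|E\|$. Project the identities
$$U\widehat\Sigma=P'V+e_iE_iV,\qquad V\widehat\Sigma=P'^\top U+E_i^\top U_i$$
onto the orthogonal complements of $U'$ and $V'$ respectively. Since $\|E_i\|\le\alpha$, we get
$$\widehat\sigma\theta_U\le\|E\|\theta+\|E_iV\|,\qquad\widehat\sigma\theta\le\|E\|\theta_U+\alpha u.$$
Adding these and using $\widehat\sigma-\|E\|\ge\Delta/2$ gives $\theta\le\frac2\Delta(\|E_iV\|+\alpha u)$.

Next, $\|V'\|_{2,\infty}\le v+\theta$. On $\mathcal A$ it follows that
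$$\|E_iV\|\le\|E_iV'\|+\|E_i\|\theta\le\alpha v+2\alpha\theta.$$
Lemma 1 gives $\alpha/\Delta\le8\varepsilon\sqrt{n/(m+n)}\le1/8$. Substituting the bound on $\theta$ and rearranging,
$$\|E_iV\|\le2\alpha v+8\alpha^2u/\Delta.$$

Finally, $U_i=U_i^*U^{*\top}PV\widehat\Sigma^{-1}+E_iV\widehat\Sigma^{-1}$, and $\|PV\widehat\Sigma^{-1}\|=\|U-EV\widehat\Sigma^{-1}\|\le2$. Maximizing over $i$,
$$u\le2\|U^*\|_{2,\infty}+4(\alpha/\Delta)v+16(\alpha/\Delta)^2u.$$
Multiplying by $\sqrt{m/d}$ gives
$$\|X\|_{2,\infty}\le2\mu+32\varepsilon\|Y\|_{2,\infty}+1024\varepsilon^2\|X\|_{2,\infty}.$$
The same inequality holds with $X$ and $Y$ exchanged. Since $32\varepsilon+1024\varepsilon^2\le1/2$, the claim follows. ∎

### B.4 Approximating the Ground Truth

Let $D_1=(\widehat P_d-P)P^+$ and $D_2=P^+(\widehat P_d-P)$. Assumption 2 gives $PP^+G=G=GP^+P$, so
$$Z^\circ:=\widehat P_dP^+GP^+\widehat P_d=(I+D_1)G(I+D_2).$$
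The column and row spaces of $Z^\circ$ lie in the spans of $X$ and $Y$. Since $\|\widehat P-\widehat P_d\|\le\|E\|$, we have $\|D_1\|,\|D_2\|\le2\eta$.

**Proposition 2.** *On $\mathcal A$ we have $Z^\circ-G=F_1+F_2$, where*
$$\|F_1\|_{1,P}\le C\varepsilon\sqrt\rho,\qquad\|F_2\|_{1,P}\le32\varepsilon^2\sqrt r.$$
*If $G=AB^\top$ with $\|A\|_{2,\infty},\|B\|_{2,\infty}\le r^{1/4}$, then also $\|F_1\|_{2,P}\le C\varepsilon\sqrt{\kappa_1\rho}$.*

*Proof.* Write $D_1=EP^+-R_1$, where
$$R_1=(\widehat P-\widehat P_d)P^+=(\widehat P-\widehat P_d)(I-VV^\top)P^+.$$
The identity $(I-VV^\top)V^*\Sigma^*=(I-VV^\top)(P-\widehat P_d)^\top U^*$ gives $\|(I-VV^\top)V^*\|\le2\eta$. Hence $\|R_1\|\le2\eta^2$. Likewise $D_2=P^+E-R_2$ with $\|R_2\|\le2\eta^2$. Set
$$F_1=EP^+G+GP^+E,\qquad F_2=D_1GD_2-R_1G-GR_2.$$
Then $\|F_2\|_*\le8\eta^2\sqrt{mnr}$. Lemma 1 and (3) give the bound on $F_2$.

For $F_1$ it suffices, by symmetry, to treat $EP^+G=EW+ETG$. Lemmas 1, 2 and 4 give
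$$\|EW\|_\infty\le\alpha\|W\|_\infty\le8\varepsilon\sqrt{\rho_0},\qquad\|ETG\|_{1,P}\le\|P\|\,\|ET\|\sqrt{mnr}\le30\varepsilon\sqrt{\rho_0}.$$
If $G=AB^\top$ as in the statement, then by Cauchy–Schwarz
$$\|ETG\|_{2,P}^2\le\sqrt r\sum_ip_i\|(ETA)_i\|^2\le\kappa_1r\|ET\|^2\le900\,\kappa_1\varepsilon^2\rho_0.$$
This proves both bounds with $\rho_0$ in place of $\rho$. They also hold with $b^2\Gamma$ in place of $\rho$, because
$$\|EP^+G\|_{1,P}\le\|EP^+G\|_{2,P}\le\sqrt{\Gamma/(mn)}\;\eta\|G\|_{\rm Fr}\le2\varepsilon b\sqrt\Gamma.\qquad∎$$

## C Proof of the Upper Bounds

**Proof of Theorem 1.** Condition on an unlabeled sample in $\mathcal A$. The class $\mathcal Z$ is now fixed, and the labeled samples remain i.i.d. Regard $x_i,y_j$ as column vectors. By duality, the expected Rademacher complexity of $\mathcal Z$ is
$$d\sqrt r\ \mathbb E\Big\|\frac1N\sum_{o=1}^N\sigma_ox_{i_o}y_{j_o}^\top\Big\|,$$
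where $(i_o,j_o)$ are the labeled entries and the $\sigma_o$ are independent signs.

By Proposition 1, each summand has norm at most $16\mu^2$. Moreover,
$$\mathbb E\big[\|y_j\|^2x_ix_i^\top\big]\preceq16\mu^2\frac{\kappa_1}{m}X^\top X=\frac{16\mu^2\kappa_1}{d}I,$$
and the same bound holds with rows and columns exchanged. By Fact 1, the complexity is at most
$$C\mu\sqrt{\kappa_1dr\log(2d)/N}+C\mu^2d\sqrt r\log(2d)/N.$$
Fact 2, with failure probability $\delta/2$, completes the proof. ∎

**Proof of Theorem 2.** Work on the event constructed in the last proof, which is contained in $\mathcal A$. The matrix $Z^\bullet=(1+2\eta)^{-2}Z^\circ$ has nuclear norm at most $\sqrt{mnr}$, so it belongs to $\mathcal Z$. It satisfies
$$\|Z^\bullet-G\|_{1,P}\le\|Z^\circ-G\|_{1,P}+4\eta\|G\|_{1,P}.$$
By Lemma 1 and (3), $\eta\|G\|_{1,P}\le2\varepsilon\min(b,\sqrt r)\le2\varepsilon\sqrt\rho$, where the last step uses $\Gamma\ge1$. Proposition 2 and the Lipschitz property now give
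$$\mathrm l(Z^\bullet)-\mathrm l(G)\le C\ell(\varepsilon\sqrt\rho+\varepsilon^2\sqrt r).$$
Theorem 1 gives $\mathrm l(\widehat Z)\le\mathrm l(Z^\bullet)+2\mathcal E_N$. ∎

**Proof of Corollary 1.** Take $b=1$, so that $\rho\le\rho_0=r^{\kappa/(\kappa+1)}$ and $\rho_0\ge\sqrt r\ge1$. The excess risk is at most $\mathcal B$, so we may assume $dr\le N$ and $\varepsilon\sqrt{\rho_0}\le1/100$. Then (2) holds, $\varepsilon^2\sqrt r\le\varepsilon\sqrt{\rho_0}$, and $d\sqrt r/N\le\sqrt{dr/N}$. Apply Theorem 2. ∎

For Theorem 3 we use the worst-case Rademacher complexity
$$\mathfrak R_N(\mathcal F)=\sup_{z_1,\dots,z_N}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1N\sum_o\sigma_of(z_o)\Big|.$$

**Lemma 5.** *The class of functions $z\mapsto\min(z^\top Kz,\tau)$ on $\mathbb R^{2d}$, indexed by all $K\succeq0$, satisfies $\mathfrak R_N\le C\tau\sqrt{d/N}$.*

*Proof.* Let $g\sim\mathcal N(0,K/\tau)$. Let $R\ge0$ be independent of $g$, with $\mathbb P(R\ge t)=e^{-t^2/2}$. By symmetry of $g$,
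$$u_K(z):=2\,\mathbb P(\langle g,z\rangle>R)=1-\mathbb Ee^{-\langle g,z\rangle^2/2}=1-(1+z^\top Kz/\tau)^{-1/2}.$$
Thus $u_K/2$ is a mixture of indicators of halfspaces. Taking mixtures does not increase $\mathfrak R_N$, so Fact 3 gives $\mathfrak R_N(\{u_K\})\le C\sqrt{d/N}$.

Now $\min(z^\top Kz,\tau)=\tau\varphi(u_K(z))$, where $\varphi(u)=\min\{(1-u)^{-2}-1,\,1\}$. This function is $6$-Lipschitz on $[0,1)$ and vanishes at zero. The contraction inequality in Fact 2 finishes the proof. ∎

**Proof of Theorem 3.** Condition on an unlabeled sample in $\mathcal A$.

*Step 1: factorizing $G$.* Write $G=AB^\top$ with inner dimension $\operatorname{rank}G$. (If $G=0$, take $A=B=0$.) The symmetric convex hull of the rows of $A$ is a convex body. By Fact 5, after a change of basis it lies between the balls of radii $r^{-1/4}$ and $r^{1/4}$. Each row of $B$ has inner product at most one with every point of this body. Hence $\|A\|_{2,\infty},\|B\|_{2,\infty}\le r^{1/4}$. The columns of $A$ and $B$ span the column and row spaces of $G$.

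*Step 2: a feasible comparator.* The matrix $(I+D_1)A=\widehat P_dP^+A$ equals $XA_0$ for some $A_0$. Likewise $(I+D_2^\top)B=YB_0$. Both $\|A_0\|_{\rm Fr}^2$ and $\|B_0\|_{\rm Fr}^2$ are at most $(1+2\eta)^2d\sqrt r\le2d\sqrt r$. Therefore
$$K^\circ=\begin{pmatrix}A_0\\B_0\end{pmatrix}\begin{pmatrix}A_0\\B_0\end{pmatrix}^{\!\top}$$
is feasible, and $XK^\circ_{12}Y^\top=Z^\circ$. Furthermore,
$$(Q^\pm_{K^\circ})_{ij}\le\tfrac12\|(XA_0)_i\|^2+\tfrac12\|(YB_0)_j\|^2\le\tau+\|(D_1A)_i\|^2+\|(D_2^\top B)_j\|^2.$$
By Assumption 4, each of the last two terms has mean at most $4\kappa_1\eta^2\sqrt r$ under $P$.

By the Lipschitz property, the penalty in $J$ dominates the change in empirical risk caused by truncation. So $\widehat{\mathrm l}(\widehat Z_{\rm tr})\le J(\widehat K)\le J(K^\circ)$, and
$$\mathbb E_N\,\widehat{\mathrm l}(\widehat Z_{\rm tr})\le\mathrm l(Z^\circ)+64\,\ell\kappa_1\varepsilon^2\sqrt r.\tag{4}$$

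*Step 3: part (a).* The output lies in the fixed class
$$\mathcal F=\{\min(Q_K^+,\tau)-\min(Q_K^-,\tau):K\succeq0\}.$$
Lemma 5 gives $\mathfrak R_N(\mathcal F)\le C\sqrt{dr/N}$. Combining Fact 2, inequality (4) and Proposition 2 proves (a).

*Step 4: part (b).* The conditional risk at $(i,j)$ has an $H$-Lipschitz derivative which vanishes at $G_{ij}$. Hence
$$\mathrm l(Z^\circ)-\mathrm l(G)\le\tfrac H2\|F_1\|_{2,P}^2+\ell\|F_2\|_{1,P}.$$
By Proposition 2, the right side of (4) is then at most $\mathrm l(G)+\chi$, where $\chi=C\kappa_1\varepsilon^2(H\rho+\ell\sqrt r)$.

On $\mathcal F$ the loss is at most $\mathcal B+\ell\tau$. Fix $a\in(0,1]$. Apply Fact 4 and the AM–GM inequality, and integrate the resulting tail bound. This gives
$$\mathbb E_N\,\mathrm l(\widehat Z_{\rm tr})\le(1+a)\,\mathbb E_N\,\widehat{\mathrm l}(\widehat Z_{\rm tr})+C\beta/a\le\mathrm l(G)+a\,\mathrm l(G)+2\chi+C\beta/a.$$
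Take $a=\min\{1,\sqrt{\beta/\mathrm l(G)}\}$, with $a=1$ if $\mathrm l(G)=0$. ∎

## D Proof of the Lower Bounds

### D.1 A Common Template

Split the $n$ columns into $d$ equal *types*, and let $g(j)$ be the type of column $j$. Let $\Theta\in\mathbb R^{n\times d}$ have rank $d$, with rows that are probability vectors. For $\Xi\in\mathbb R^{d\times d}$, put
$$P_{ij}=\frac{d}{n^2}\Theta_{i,g(j)},\qquad G_{ij}=(\Theta\Xi)_{i,g(j)}.$$
These definitions have the following consequences.

- The row and column spaces of $G$ lie in those of $P$.
- We have $p_i=1/n$, and $nq_j$ is $d/n$ times a column sum of $\Theta$.
- The matrices $P$ and $\Theta$ have the same condition number.
- We have $\|Y^*\|_{2,\infty}=1$ and $\|X_i^*\|=\sqrt{n/d}\,\sup_{w\ne0}|\Theta_iw|/\|\Theta w\|$.

**Lemma 6.** *Consider two such problems with the same $\Xi$ and noiseless labels $\widetilde G=G_\xi$. Suppose their matrices $\Theta$ differ only in row $i$, and the $\chi^2$-divergence between the two versions of that row is at most $n/(2M)$. If $N\le n$ and $n\ge2$, the laws of the data are within total variation distance $7/8$.*

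*Proof.* The Kullback–Leibler divergence is at most the $\chi^2$-divergence, and row $i$ has probability $1/n$. So the two unlabeled samples have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, they can be coupled to agree with probability at least $1/2$.

Independently, the labeled samples can be coupled to agree whenever they avoid row $i$. This has probability $(1-1/n)^N\ge1/4$. ∎

### D.2 The Unlabeled Term in Theorem 4(a)

We construct a sparse, well-conditioned matrix whose inverse maps a sign matrix to a matrix with a large diagonal. A very small change in one row of $P$ then changes $G$ substantially on entries which that row samples often.

*Step 1: the sparse matrix.* Write $r=2^k$ and let $\mathsf H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$. Define an orthogonal matrix $O$ on $(\mathbb R^2)^{\otimes k}$ by
$$O(z_1\otimes\dots\otimes z_k)=z_2\otimes\dots\otimes z_k\otimes\mathsf Hz_1.$$
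For $0\le s\le k$, the matrix $O^s$ shifts the factors cyclically and applies $\mathsf H$ to $s$ of them. In particular $O^k=\mathsf H^{\otimes k}$ and $O^{2k}=I$. The nonzero entries of $O^s$ and of $O^{-s}=(O^s)^\top$ are $\pm2^{-s/2}$.

The trace of $O^s$ is a product, over the cycles of the shift, of traces of powers of $\mathsf H$. Each such trace is $0$ or $2$, so $\operatorname{tr}O^{\pm s}\ge0$.

Let $\lambda=1-28/\kappa_*\in[3/4,1)$ and $h=\sqrt r\lambda^k/(1-\lambda^{2k})$. Summing the Neumann series gives
$$\Psi_0:=\sqrt r\,(I-\lambda O)^{-1}O^k=h\sum_{s=-k}^{k-1}\lambda^sO^s.$$
It follows that
$$\frac1r\operatorname{tr}\Psi_0\ge h,\qquad\|\Psi_0\|_\infty\le h\sum_{s\in\mathbb Z}\lambda^s2^{-|s|/2}\le20h.\tag{5}$$
We have $h\ge(\sqrt2\lambda)^k\ge1$. Also, $\log_2(1-x)\ge-2x$ on $[0,1/2]$, and $1-\lambda^{2k}\le56k/\kappa_*$. Therefore
$$h\ge\max\Big\{1,\frac{\kappa_*}{56k}\Big\}\sqrt{r^{1-112/\kappa_*}}.\tag{6}$$

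Enlarge these matrices to size $d/2$ by setting
$$A=(I-\lambda O)\otimes I,\qquad\Lambda=\tfrac12(I+O\circ O)\otimes I,\qquad\Psi=\Psi_0\otimes\mathbf 1\mathbf 1^\top,$$
where $\circ$ is the entrywise product. Then:

- $\Lambda$ is doubly stochastic, and $\|A^{-1}\|\le1/(1-\lambda)$;
- $\Psi$ has rank $r$, and $A\Psi$ has entries $\pm1$;
- every row of $A^{-1}$ has norm at most $20h$, because $(I-\lambda O)^{-1}=\Psi_0O^{-k}/\sqrt r$.

*Step 2: the instances.* Index the types by $(v,\pm)$ with $v\in[d/2]$. Describe a row $\theta$ of $\Theta$ by its even part $\theta^e_v=\theta_{v,+}+\theta_{v,-}$ and its odd part $\theta^o_v=\theta_{v,+}-\theta_{v,-}$. Let
$$\gamma=\min\{\sqrt{n/M},\ 1/(20h)\},\qquad\nu=2n/(3d).$$
For each $v$, include $\nu$ rows of each of the following kinds. Each test row $i$ carries its own sign $\omega_i$.

| Kind | Even part | Odd part |
|---|---|---|
| anchor | $e_v^\top$ | $0$ |
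| reference | $\Lambda_v$ | $A_v/8$ |
| test | $\Lambda_v$ | $(A_v+\omega_i\gamma e_v^\top)/8$ |

Entrywise, $|O|=\sqrt2\,O\circ O$. Since $\gamma\le1$, it follows that $|\theta^o|\le\theta^e/2$. So every row is a probability vector. Since $\Lambda_{vv}\ge1/2$, a test row associated with $v$ has $\theta_{v,\pm}\ge1/8$.

Let $\Xi_{(v,\pm),(u,+)}=\Xi_{(v,\pm),(u,-)}=\pm4\Psi_{vu}$, and use noiseless labels. On both types $(u,\pm)$, the entries of $G$ equal $4(\theta^o\Psi)_u$. For the three kinds of rows, these values are
$$0,\qquad\tfrac12(A\Psi)_{vu},\qquad\tfrac12\big((A\Psi)_{vu}+\omega_i\gamma\Psi_{vu}\big).$$
Thus $\|G\|_\infty\le1$ and $\operatorname{rank}G\le r$.

*Step 3: checking the assumptions.* Each column sum of $\Theta$ is at most $3\nu=2n/d$. So Assumption 4 holds with $\kappa_1=2$. As the row sums equal one, we also have $\|\Theta\|^2\le3\nu$.

For $w\in\mathbb R^d$, put $w_v^e=(w_{v,+}+w_{v,-})/2$ and $w_v^o=(w_{v,+}-w_{v,-})/2$. Then $\theta w=\theta^ew^e+\theta^ow^o$. The anchor and reference rows give
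$$\|\Theta w\|^2\ge\nu Q^2,\qquad Q^2:=\|w^e\|^2+\|\Lambda w^e+Aw^o/8\|^2.$$
Since $\|\Lambda\|\le1$, we have $\|Aw^o\|\le8\sqrt2\,Q$. Hence
$$\|w\|^2=2\|w^e\|^2+2\|w^o\|^2\le258\,Q^2/(1-\lambda)^2.$$
The condition number of $\Theta$ is therefore at most $\sqrt{774}/(1-\lambda)\le\kappa_*$.

For incoherence, the bound on the rows of $A^{-1}$ gives $\gamma|w_v^o|\le20h\gamma\|Aw^o\|\le8\sqrt2\,Q$. So every row satisfies $|\Theta_iw|\le(1+\sqrt2)Q$. Consequently $\|X^*\|_{2,\infty}\le(1+\sqrt2)\sqrt{3/2}\le3$.

*Step 4: testing.* Flip the sign of a test row $i$ associated with $v$. This changes two entries of $\Theta_i$ by $\gamma/8$ each, and both entries are at least $1/8$. The $\chi^2$-divergence is at most $\gamma^2/4\le n/(2M)$, so Lemma 6 applies.

Consider the $2n/d$ entries of row $i$ whose types are $(v,\pm)$. Each has probability at least $d/(8n^2)$ under both signs. On each, the two values of $G$ differ by $\gamma|\Psi_{vv}|\le1$. The loss is a metric, so for any prediction these entries contribute at least $\gamma|\Psi_{vv}|/(4n)$ to the sum of the two excess risks.

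There are $n/3$ test rows, spread evenly over $v$. Fact 6 and (5) give
$$\mathcal R\ge\frac{\gamma h}{192}=\frac1{192}\min\Big\{h\sqrt{\frac nM},\ \frac1{20}\Big\}.$$
By (6), this is the required term in $M$.

### D.3 The Labeled Term in Theorem 4(a)

Split the rows into $d$ equal groups, and give group $a$ the row $\frac12e_a^\top+\frac1{2d}\mathbf 1^\top$ of $\Theta$. This distribution has uniform marginals, incoherence $1$ and condition number $2$.

Merge the column types into $r$ equal bands. Call the product of row group $a$ with a band not containing type $a$ a *cell*. There are $d(r-1)$ cells, each of probability $1/(2dr)$.

Let $\gamma=\frac14\min\{1,\sqrt{dr/N}\}$. Give each cell a sign $\omega$, and let its labels be $\pm1$ with mean $\gamma\omega$. All other labels are zero. For any prediction, the losses against the labels $+1$ and $-1$ sum to at least $2$. Hence $G=\omega$ on the cell, with conditional risk $1-\gamma$, and the conditional excess risks under the two signs sum to at least $2\gamma$. The matrix $G$ fits the template and has rank at most $r$.

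Flipping one sign leaves $P$ unchanged. The Kullback–Leibler divergence between the two laws of the data is at most $5N\gamma^2/(2dr)\le1/2$. Pinsker's inequality and Fact 6 give $\mathcal R\ge\gamma/32$. Taking the larger of this bound and that of D.2 proves Theorem 4(a). ∎

### D.4 Proof of Theorem 4(b)

Index the types by $0,1,\dots,\kappa_1^2$. Let $\nu=n/(2\kappa_1^2)$ and $\gamma=\frac14\min\{1,\sqrt{\kappa_1n/M}\}$. For each $v\ge1$, include $\nu$ anchor rows $e_v^\top$ and $\nu$ test rows
$$\Theta_i=(1-s_i/\kappa_1)e_v^\top+(s_i/\kappa_1)e_0^\top,\qquad s_i=(1+\omega_i\gamma)/2\in[1/4,3/4].$$
Put $G_{ij}=\kappa_1\Theta_{i0}$, with noiseless labels. This matrix has rank one and entries in $[0,1]$. The column sums of $\Theta$ are at most $\max\{n/\kappa_1^2,\,3n/(8\kappa_1)\}\le\kappa_1n/d$, so Assumption 4 holds.

The anchor rows give $\nu\sum_{v\ge1}w_v^2\le\|\Theta w\|^2$. Every test row satisfies $|w_0|/(4\kappa_1)\le|\Theta_iw|+|w_v|$. Squaring and summing over the test rows gives $\nu w_0^2\le32\|\Theta w\|^2$.

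In the other direction, every row associated with $v$ satisfies $|\Theta_iw|\le|w_v|+3|w_0|/(4\kappa_1)$. Applying this to the test rows gives $\|\Theta w\|^2\le3\nu\|w\|^2$. The condition number is therefore at most $\sqrt{99}<10$. The same inequalities give
$$\|X^*\|_{2,\infty}\le\sqrt2\,\Big(1+\frac{3\sqrt{32}}{4\kappa_1}\Big)\le3.$$

Flipping $\omega_i$ changes two entries of $\Theta_i$ by $\gamma/\kappa_1$, and both entries are at least $1/(4\kappa_1)$. The $\chi^2$-divergence is at most $8\gamma^2/\kappa_1\le n/(2M)$, so Lemma 6 applies.

The flip changes row $i$ of $G$ by $\gamma$. The entries of type $v$ in that row have total probability at least $1/(2n)$ under both signs. Summing over the $n/2$ test rows, Fact 6 gives $\mathcal R\ge\gamma/64$. ∎

## E Classic Results Used in the Proofs

**Fact 1 (Matrix Bernstein; Tropp 2015, Theorem 6.1.1).** Let $Z_o$ be independent centered $d_1\times d_2$ matrices with $\|Z_o\|\le R$. Let $v$ bound both $\|\sum_o\mathbb EZ_oZ_o^\top\|$ and $\|\sum_o\mathbb EZ_o^\top Z_o\|$. With probability at least $1-(d_1+d_2)e^{-x}$, we have $\|\sum_oZ_o\|\le\sqrt{2vx}+2Rx/3$. Also,
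$$\mathbb E\Big\|\sum_oZ_o\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac13R\log(d_1+d_2).$$

**Fact 2 (Symmetrization and contraction; see Boucheron et al. 2013).** Let $\mathfrak R$ be the expected Rademacher complexity of a class of predictors. For an $\ell$-Lipschitz loss, $\mathbb E\sup(\mathrm l-\widehat{\mathrm l})\le2\ell\mathfrak R$. If the loss takes values in $[0,\mathcal B]$, then with probability at least $1-\delta'$,
$$\sup|\mathrm l-\widehat{\mathrm l}|\le2\ell\mathfrak R+\mathcal B\sqrt{\log(2/\delta')/(2N)}.$$
Composing a class with an $a$-Lipschitz map which vanishes at zero multiplies $\mathfrak R_N$ by at most $2a$.

**Fact 3 (VC classes; see Boucheron et al. 2013, Chapter 13).** The indicators of a class of sets of VC dimension $D$ satisfy $\mathfrak R_N\le C\sqrt{D/N}$. Halfspaces in $\mathbb R^{2d}$ have $D=2d+1$.

**Fact 4 (Srebro et al. 2010, Theorem 1).** Let the loss be nonnegative, with an $H$-Lipschitz derivative, and at most $\bar B$ on a class $\mathcal F$. With probability at least $1-\delta'$, every $Z\in\mathcal F$ satisfies
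$$\mathrm l(Z)\le\widehat{\mathrm l}(Z)+C\Big(\sqrt{\widehat{\mathrm l}(Z)\beta'}+\beta'\Big),\qquad\beta'=H\,\mathfrak R_N(\mathcal F)^2\log^3(eN)+\frac{\bar B\log(1/\delta')}{N}.$$

**Fact 5 (John's theorem).** Every symmetric convex body in $\mathbb R^k$ has an invertible linear image which lies between the Euclidean balls of radii $1$ and $\sqrt k$.

**Fact 6 (Assouad's lemma; see Tsybakov 2009, Chapter 2).** Consider problems indexed by sign vectors $\omega$, and associate disjoint sets of entries $S_a$ with the coordinates $a$. Suppose that whenever two sign vectors differ only at $a$:

- the laws of the data are within total variation distance $7/8$;
- for every prediction, the contributions of $S_a$ to the two excess risks sum to at least $w_a$.

Then every algorithm has expected excess risk at least $\frac1{16}\sum_aw_a$ on one of the problems.
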